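\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Cc}{\mathcal C}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\operatorname{gap}}

\title{Limits of Rebate Design: Budgets, Price Exposure and Equilibrium in Auction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks whether an exchange can sustain a Nash equilibrium between market makers with rebates that it can afford. We work in the continuous-time auction model of Mastrolia and Xu, with two makers, pure feedback strategies and an anchor order in the clearing rule. Suppose that the net order flow of investors at the close is a non-affine function of a positively weighted sum of the makers' quote drifts, as in their exponential calibration. We prove that, for every auction duration and every fee, there is no equilibrium if the rebates are zero, bounded, or nonnegative and paid out of the fees collected in the auction. We also find the scale of the obstruction. Up to factors depending on the number of orders, rebates that grow with a sufficiently small slope in the largest price move admit no equilibrium, while an explicit rebate of linear growth admits one. If payments are capped at $B$ times the square of one plus the number of orders, the smallest attainable gain from deviating is $\exp(-\Theta(B^2))$ as $B\to\infty$. If instead the investors' intensities are affine in the quote drifts, an arbitrarily small slope is enough for an equilibrium.
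\end{abstract}

\section{Introduction}

In a batch auction, orders accumulate for a fixed time and are then executed at one price. This mechanism has been proposed as a remedy for the race for speed in limit order books \cite{BCS}. It still needs market makers, and exchanges attract them by charging investors a fee and returning part of the proceeds as rebates. To predict what such a policy does, one first needs an equilibrium of the game that it induces between the makers.

\subsection{Rebates and equilibria between market makers}

Make-take fees were formulated as a principal-agent problem in \cite{EMRT}, and with several makers in \cite{BPR}. Mastrolia and Xu \cite{MX} brought this approach to auctions. In their model, two makers control the drifts of their quotes and the intensities of their orders, and the drifts affect the arrival of investors. Their Theorem 1 links the existence of a Nash equilibrium to a fixed-point condition on the sensitivities of the contract. The exchange then optimizes over the contracts that admit an equilibrium, as is usual with several agents \cite{EP}.

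This characterization does not tell us whether a given payment rule admits an equilibrium. It is observed informally in \cite{MX} that the makers might not reach one under badly designed incentives. The closest theorem that we know is due to Derchu, Kavvathas, Mastrolia and Rosenbaum \cite{DKMR}. Their one-period auction with private signals has no equilibrium without incentives, and under suitable conditions a quadratic penalty on spreads restores one. Frei and dos Reis \cite{FR} construct a continuous-time investment game without equilibrium. Neither work addresses the whole class of contracts allowed by a budget.

\subsection{Rebates paid out of fees}

The contracts of \cite{MX} may be arbitrarily large and of either sign. An exchange that only redistributes its fees faces two more constraints: the rebates are nonnegative, and their sum is at most what was collected. It is natural to try to strengthen the results of \cite{MX} by imposing these constraints. We show that, for the order flow used in that paper's calibration, the resulting problem has no feasible contract.

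\paragraph{Contributions and scope.}
We use the equilibrium notion of \cite{MX}, namely pure strategies that may depend on the whole public history. We use the clearing rule of its HJB equation and calibration, which includes an anchor order of slope $K^0>0$. Let $\nu_T$ be one plus the number of orders, and let $\Pi_T$ be the largest move of the efficient price or of a quote. We measure a rebate by the constants $B$ and $\delta$ in the bound
\[
|\xi^i|\le B\nu_T^2+\delta\,\nu_T\Pi_T .
\]
Our negative results require Assumption \textbf{(N)} below. It holds whenever the net investor flow at the close is a non-affine function of a positively weighted sum of the two quote drifts.
\begin{itemize}
\item \textbf{A lower bound on rebates.} Under \textbf{(N)}, there is $\delta_0>0$ such that no rebate of slope $\delta\le\delta_0$ admits an equilibrium, whatever $B$ is (Theorem \ref{thm:lower}). This covers the zero rebate and every path-dependent way of sharing the fees. The nonlinearity may be arbitrarily weak and the auction arbitrarily short.
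\item \textbf{A matching construction.} An explicit rebate of finite slope always admits an equilibrium. If the investors' intensities are affine, the slope can be arbitrarily small (Theorem \ref{thm:upper}).
\item \textbf{The cost of a cap.} Under \textbf{(N)} and with $\delta=0$, the best approximate equilibrium leaves a gain from deviating of order $\exp(-\Theta(B^2))$ (Corollary \ref{cor:rate}).
\item \textbf{Incompatible constraints.} Limited liability and an ex post budget are each compatible with equilibrium. Under \textbf{(N)}, they cannot both hold (Corollary \ref{cor:budget}).
\end{itemize}

Assumption \textbf{(N)} is a failure of Isaacs' condition for some sensitivities of the payoffs. The role of that condition is classical; see \cite{HL}, and \cite{QZ} for approximate equilibria of nonzero-sum games. Its failure at some sensitivities does not by itself exclude an equilibrium. The sensitivities are endogenous, the exchange can change them through the rebate, and a maker can avoid whole families of order books by not submitting. Our task is to find an order book that every candidate equilibrium must reach and that no capped rebate can repair. For the positive result, we reduce the auction to a game with countably many regimes and use the fixed-point method of Borkar and Ghosh \cite{BG}; see \cite{GM} for games with regimes.

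Section \ref{sec:model} presents the model. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:upper} constructs rebates that admit an equilibrium and interprets the results. Two technical lemmas are proved in the appendix.

\section{The auction market model}\label{sec:model}

\subsection{The auction market}

The constants $T,\sigma,\lambda_0,\lambda_\infty,\mu_\infty,K^0,K^p,K^q$ are positive and arbitrary. The fee $d\ge0$ is arbitrary and fixed. All prices are measured from the initial efficient price, so that they start at $0$.

\subsubsection{Market makers and investors}

The efficient price is $P^*=\sigma W$. Maker $i\in\{p,q\}$ chooses a drift $\mu^i\in[-\mu_\infty,\mu_\infty]$ for the quote $P^i$, which has volatility $\sigma$. The maker also chooses the intensity $\lambda^i\in[0,\lambda_\infty]$ of a counting process $N^i$, at the running cost $\chi(\lambda^i):=(\lambda^i-\lambda_0)^2/2$. Each jump of $N^i$ submits a demand schedule of slope $K^i$ centered at the current quote. We write $j$ for the opponent of $i$, and
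\[
N=(N^p,N^q),\quad |N|=N^p+N^q,\quad S^i_t=\int_0^tP^i_s\,dN^i_s,\quad P=(P^p,P^q,P^*),\quad X=(S^p,S^q,P).
\]

Investors have finitely many types $o\in\mathcal O$. Type $o$ sends the signed volume $v_o$ at the jumps of a process $N^o$ with intensity $\vartheta_o(t)\ell_o(\mu_t)$. The function $\ell_o$ is positive and continuous on $[-\mu_\infty,\mu_\infty]^2$ and may depend on $d$. The function $\vartheta_o:[0,T]\to[0,1]$ is measurable and has a left limit at $T$. The imbalance, its drift and the net flow at the close are
\[
I_t=\sum_ov_oN^o_t,\qquad \psi_t(\mu)=\sum_ov_o\vartheta_o(t)\ell_o(\mu),\qquad \psi=\lim_{t\uparrow T}\psi_t .
\]
The last limit is uniform in $\mu$.

\begin{remark}[Exponential order flow]\label{rem:exp}
The investors of \cite{MX}, with fixed volumes and with cancellation revealed on arrival, form four types. Executed buyers and sellers have volumes $v^a$ and $-v^b$, and $\vartheta_o(t)=1\wedge\theta(T-t)$. Cancelled buyers and sellers have volume $0$ and the complementary factor. With the exponential intensities used in the examples and calibration of \cite{MX},
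\begin{equation}\label{eq:exp}
\psi(\mu)=\lambda_0e^{-d}\,(1\wedge\theta(0+))\,\big(v^ae^{-m}-v^be^{m}\big),\qquad m=c_p\mu^p+c_q\mu^q .
\end{equation}
\end{remark}

\subsubsection{Clearing price rule}

For $n\in\mathbb N^2$, $x=(s^p,s^q,y^p,y^q,y^*)\in\R^5$ and $I\in\R$, the depth, clearing price, position and trading profit are
\begin{gather*}
D(n)=K^0+K^pn^p+K^qn^q,\qquad \pi=\frac{I+K^ps^p+K^qs^q}{D(n)},\\
Q^i=K^i(s^i-n^i\pi),\qquad g^i(n,x,I)=Q^i\,(y^*-\pi).
\end{gather*}
For fixed $n$, the profit $g^i$ is a homogeneous quadratic polynomial in $(x,I)$. Adding $k=(k^p,k^q)$ orders at the current quotes changes $x$ into
\[
x\oplus k=(s^p+k^py^p,\ s^q+k^qy^q,\ y^p,\ y^q,\ y^*).
\]
With $\ee_p=(1,0)$ and $\ee_q=(0,1)$, the immediate gain from one more order is
\[
G^i(n,x,I)=g^i(n+\ee_i,x\oplus\ee_i,I)-g^i(n,x,I).
\]
A time index, as in $g^i_t$, $Q^i_t$ or $G^i_t$, denotes evaluation at $(N_t,X_t,I_t)$. We set
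\[
\nu_t=1+|N_t|+\sum_oN^o_t,\qquad \Pi_t=\sup_{s\le t}|P_s|_\infty .
\]
Since $|S^i_t|\le N^i_t\Pi_t$, we have
\begin{equation}\label{eq:size}
\begin{gathered}
|Q^i_t|\le2K^iN^i_t\Pi_t+|I_t|,\qquad |P^*_t-\pi_t|\le2\Pi_t+\frac{|I_t|}{D(N_t)},\\
|g^i_t|\le C(1+|N_t|)(\Pi_t+\nu_t)^2 .
\end{gathered}
\end{equation}
Throughout, $C$ denotes a positive constant that depends only on the model and may change from line to line.

\subsubsection{Toy example and the main assumption}

A higher quote raises the clearing price directly. It also attracts sellers, which lowers the price. Suppose that $\mu_\infty=1$ and that the total effect is $F(m)=\frac32m-\sinh m$, where $m=\mu^p+\mu^q$. Suppose also that $p$ wants a high price and $q$ a low one. The function $F$ is positive just to the right of $0$ and at $-2$. Hence $p$ can make $F$ positive whatever $q$ does. Since $F$ is odd, $q$ can make it negative whatever $p$ does, and so no pair of drifts is stable. The following assumption isolates this feature.

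\medskip
\noindent\textbf{(N)} There are $a_p,a_q\ne0$ and $b_p,b_q\in\R$ such that the one-shot game on $[-\mu_\infty,\mu_\infty]^2$ with payoffs $f^i(\mu)=a_i\mu^i+b_i\psi(\mu)$ has no pure Nash equilibrium.

\begin{proposition}[Non-affine flows]\label{prop:N}
Let $\psi(\mu)=\varphi(c_p\mu^p+c_q\mu^q)$ with $c_p,c_q>0$, and set $\bar m=(c_p+c_q)\mu_\infty$. If $\varphi$ is continuous and not affine on $[-\bar m,\bar m]$, then \textbf{\upshape(N)} holds. In particular, it holds for \eqref{eq:exp} whenever $c_p,c_q,v^a,v^b$ and $\theta(0+)$ are positive.
\end{proposition}

\begin{proof}
We may assume $c_p\ge c_q$. Let $m_0=(c_p-c_q)\mu_\infty$, and let $\Sigma_\pm$ be the set of slopes of the chords of $\varphi$ with one endpoint at $\pm m_0$. Suppose that \textbf{(N)} fails.

For $a\ne0$, let $F(m)=\varphi(m)-am$. Consider the game in which $p$ maximizes and $q$ minimizes $F(c_p\mu^p+c_q\mu^q)$. It has the same best responses as the game $f^p=\psi-ac_p\mu^p$, $f^q=ac_q\mu^q-\psi$, so it has a saddle point. Call its aggregate $m$. Then $F\le F(m)$ on the interval of aggregates that $p$ can reach alone, and $F\ge F(m)$ on the interval that $q$ can reach alone.

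For all but countably many $a$, the function $F$ is constant on no interval. The two intervals then meet only at $m$, which leaves two cases. If the saddle point is $(\mu_\infty,-\mu_\infty)$, the intervals of $p$ and $q$ are $[-\bar m,m_0]$ and $[m_0,\bar m]$, and so $a\le\inf\Sigma_+$. If it is $(-\mu_\infty,\mu_\infty)$, they are $[-m_0,\bar m]$ and $[-\bar m,-m_0]$, and so $a\ge\sup\Sigma_-$.

Since this alternative holds for a dense set of $a$, we get $\sup\Sigma_-\le\inf\Sigma_+$. The same argument for $-\varphi$ gives $\sup\Sigma_+\le\inf\Sigma_-$. Thus $\Sigma_+$ is a single point and $\varphi$ is affine, a contradiction.
\end{proof}

\subsection{Mathematical framework}

Under a reference probability $\Pb^0$, the processes $W,W^p,W^q$ are Brownian motions, $N^p,N^q$ are Poisson processes of rate $\lambda_0$, and $N^o$ is a Poisson process of rate $\vartheta_o(t)$. They are independent and generate the augmented filtration $(\Fc_t)$. We set $P^i=\sigma W^i$.

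A profile $\alpha=(\mu,\lambda)\in\mathcal A$ consists of predictable controls $\alpha^i=(\mu^i,\lambda^i)$ with values in $[-\mu_\infty,\mu_\infty]\times[0,\lambda_\infty]$. Let $M^\mu_{t,s}$ and $\Lambda^\lambda_{t,s}$ be the stochastic exponentials over $(t,s]$ of
\[
\sum_i\int\frac{\mu^i}{\sigma}dW^i+\sum_o\int(\ell_o(\mu)-1)(dN^o-\vartheta_o\,dt)
\quad\text{and}\quad
\sum_i\int\Big(\frac{\lambda^i}{\lambda_0}-1\Big)(dN^i-\lambda_0\,dt).
\]
The moments of $M$, $1/M$ and $\Lambda$ are bounded uniformly in the controls. The controlled probability $\Pb^\alpha$ has density $M^\mu_{0,T}\Lambda^\lambda_{0,T}$. This density can vanish, because a maker can stop submitting. We therefore define
\[
\E^\alpha_t[\,\cdot\,]=\E^0[M^\mu_{t,T}\Lambda^\lambda_{t,T}\,\cdot\mid\Fc_t],
\]
which makes sense $\Pb^0$-almost surely. Drifts and intensities are bounded, so for all $m,u>0$,
\begin{equation}\label{eq:mom}
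\E^\alpha_t\Big[\exp\Big(m\big(\nu_T-\nu_t+\sup_{t\le s\le T}|P_s-P_t|_\infty\big)\Big)\Big]\le C_m,
\qquad \Pb^\alpha(\Pi_T>u)\le Ce^{-u^2/C},
\end{equation}
uniformly in $\alpha$ and $t$.

A rebate is a pair $\xi=(\xi^p,\xi^q)$ of $\Fc_T$-measurable payments. All the rebates below have moments of every order. Maker $i$ receives
\[
V^i(\xi;\alpha)=\E^\alpha\Big[g^i_T+\xi^i-\int_0^T\chi(\lambda^i_t)\,dt\Big].
\]

\begin{definition}[Nash gap and capped rebates]
The Nash gap of a profile is
\[
\gap(\xi,\alpha)=\sum_{i\in\{p,q\}}\Big(\sup_{\beta^i}V^i(\xi;\beta^i,\alpha^j)-V^i(\xi;\alpha)\Big).
\]
The set $\mathrm{NE}(\xi,d)$ of Nash equilibria consists of the profiles with gap zero. For $B,\delta\ge0$, we denote by $\Cc(B,\delta)$ the set of rebates such that $|\xi^i|\le B\nu_T^2+\delta\nu_T\Pi_T$, $\Pb^0$-almost surely, for both makers.
\end{definition}

The cap is thus a property of the payment rule on all histories, and not only on those reached by one profile.

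\section{Capped rebates: a lower bound on the Nash gap}\label{sec:lower}

\subsection{Best response of a maker near the close}

Shortly before the close, the immediate gain from an order can be much larger than anything the opponent or the rebate can offer later. The maker then has essentially no choice about submitting. The next lemma is proved in Appendix \ref{app:forced}.

\begin{lemma}[Forced orders]\label{lem:forced}
There is a constant $C_0$ with the following property. Let $B\ge1$, $\xi\in\Cc(B,1)$ and $\alpha=(\mu,\lambda)\in\mathcal A$. Define
\[
\Gamma_t=C_0\big[(T-t)(1+|N_t|)(\Pi_t+\nu_t)^2+B\nu_t^2+\nu_t\Pi_t\big],
\qquad
\tilde\lambda^i_t=\begin{cases}\lambda_\infty&\text{if }G^i_{t-}\ge\Gamma_{t-},\\ 0&\text{if }G^i_{t-}\le-\Gamma_{t-},\\ \lambda^i_t&\text{otherwise.}\end{cases}
\]
Then, for both makers and every admissible pair of drifts $\mu'$,
\[
\big|V^i(\xi;\mu',\lambda)-V^i(\xi;\mu',\tilde\lambda)\big|\le CB\sqrt{\gap(\xi,\alpha)} .
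\]
\end{lemma}

\subsection{A critical order book}

We now build a book at which each maker wants exactly one more order and has no first-order exposure to the investors. For a given $n$, we write $g^i_k(x,I)=g^i(n+k,x\oplus k,I)$, $k\in\mathbb N^2$. This function does not depend on $y^p$ if $k^p=0$, nor on $y^q$ if $k^q=0$.

\begin{lemma}[Critical book]\label{lem:book}
Let $a_p,a_q\ne0$. There are integers $n^p,n^q\ge1$, real numbers $\bar y,L$ and a point $x^0=(n^p\bar y,n^q\bar y,y^p,y^q,y^*)$ such that, for both makers:
\begin{enumerate}
\item[(a)] for $k\in\{0,1\}^2$, the gain $G^i(n+k,x^0\oplus k,0)$ is positive if $k^i=0$ and negative if $k^i=1$;
\item[(b)] $\partial_{y^i}g^i_{\ee_i}(x^0,0)$ is nonzero and has the sign of $a_i$;
\item[(c)] the linear map $x\mapsto\big(\partial_Ig^p_{\mathbf 0}(x,0),\partial_Ig^q_{\mathbf 0}(x,0)\big)$ is onto $\R^2$ and vanishes at $x^0$;
\item[(d)] $G^i\big(l,(l^p\bar y,l^q\bar y,\bar y,\bar y,-L),0\big)>0$ for all $l\in\mathbb N^2$ with $l^p\le n^p$ and $l^q\le n^q$.
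\end{enumerate}
\end{lemma}

\begin{proof}
Take $n^i=\lfloor m/K^i\rfloor$ with $m$ large. Put $D=D(n)$ and $w_i=K^in^i/D$, so that $w_i\to1/2$ as $m\to\infty$. Let $z_i=3/4$ if $a_i>0$ and $z_i=5/4$ if $a_i<0$, and set
\[
\bar y=-D/K^0,\qquad y^i=\bar y+1+Dz_i/K^i,\qquad y^*=\bar y+2 .
\]
At $(n,x^0,0)$, the clearing price is $\bar y+1$ and $Q^i=-Dw_i$. Adding $k$ orders raises the price by $\zeta_k=D(k^pz_p+k^qz_q)/D(n+k)$. Therefore
\[
\frac{g^i_k(x^0,0)}{D}=\Big(k^iz_i-w_i-\frac{K^i(n^i+k^i)}{D}\zeta_k\Big)(1-\zeta_k)
\ \longrightarrow\ \frac{(k^jz_j)^2-(1-k^iz_i)^2}{2},
\]
with convergence of the coefficients of these polynomials in $(z_p,z_q)$.

The gain in (a), divided by $D$, thus tends to $z_i(2-z_i)/2>0$ if $k^i=0$, and to $z_i(2-3z_i)/2<0$ if $k^i=1$. The derivative in (b) tends to $K^i(1-z_i)$. We fix $m$ so large that (a) and (b) hold and $n^p,n^q\ge1$.

For (c), we have $\partial_Ig^i_{\mathbf 0}(x,0)=-w_i(y^*-\pi)-Q^i/D$, which vanishes at $x^0$. Any pair $(Q^p,Q^q)$ is attained with $y^*=\pi$, by taking $\pi=(Q^p+Q^q)/K^0$ and $s^i=n^i\pi+Q^i/K^i$. The map is therefore onto.

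For (d), a book of $l$ orders at the price $\bar y$ gives the position $Q^i=-DK^il^i/D(l)$. This is strictly decreasing in $l^i$. Hence the gain from another order at $\bar y$ is an affine function of the efficient price with negative slope. There are finitely many $l$, so one large $L$ works for all of them.
\end{proof}

\subsection{Nonexistence of a Nash equilibrium}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \textbf{\upshape(N)}. There are $\delta_0>0$ and $C>0$, depending only on the model and the fee, such that for all $B\ge1$, $\xi\in\Cc(B,\delta_0)$ and $\alpha\in\mathcal A$,
\[
\gap(\xi,\alpha)\ge e^{-CB^2}.
\]
In particular, $\mathrm{NE}(\xi,d)=\emptyset$.
\end{theorem}

We will multiply the prices of the critical book by a large number $R$. Order decisions then have stakes of size $R^2$, so they are forced. Quote decisions have stakes of size $R$ and reproduce the game in \textbf{(N)}. The rebate has size $B+\delta_0R$, which is too small to change either.

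\begin{proof}
Take $f^p,f^q$ from \textbf{(N)} and apply Lemma \ref{lem:book}. Multiplying each $f^i$ by a positive constant, we may assume by (b) that
\begin{equation}\label{eq:a}
a_i=\lambda_\infty\,\partial_{y^i}g^i_{\ee_i}(x^0,0).
\end{equation}
By (c), there is $x^1\in\R^5$ such that, for both makers,
\begin{equation}\label{eq:b}
b_i=\partial_Ig^i_{\mathbf 0}(x^1,0)+\lambda_\infty\big(\partial_Ig^i_{\ee_p}+\partial_Ig^i_{\ee_q}\big)(x^0,0).
\end{equation}
By \textbf{(N)}, continuity and compactness,
\begin{equation}\label{eq:r}
r:=\min_\mu\sum_i\Big(\max_{|u|\le\mu_\infty}f^i(u,\mu^j)-f^i(\mu)\Big)>0 .
\end{equation}

We will choose small numbers $\eta,h,\delta_0\in(0,1)$, in this order, and then $R\ge B$. The phrase ``$R$ large'' refers to a threshold independent of $B$. Until Step 5, the constants $C$ and those implied by $O(\cdot)$ do not depend on $\eta,h,\delta_0,R,B,\xi,\alpha$. Fix $\xi\in\Cc(B,\delta_0)$ and $\alpha=(\mu,\lambda)$, and take $\tilde\lambda$ from Lemma \ref{lem:forced}.

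Put $t_0=T-h$, with $3h<T$, and $x^h=x^0+hx^1$. Write $x^h=(n^p\bar y^p_h,n^q\bar y^q_h,y_h)$ with $y_h\in\R^3$. There is $\gamma>0$ such that, for all small $h$, the inequalities in (a) and (d) hold with margin $2\gamma$ when $x^0$ is replaced by $x^h$ and the price $\bar y$ of maker $i$ by $\bar y^i_h$.

On the histories of Steps 1 and 2, we will have $t\ge T-3h$, $|N_t|\le|n|+2$, $\Pi_t\le CR$ and $\nu_t\le C\log R$. For $h$ small and $R\ge B$ large, these bounds give
\begin{equation}\label{eq:Gamma}
\Gamma_t\le C(hR^2+R\log^2R)\le\gamma R^2 .
\end{equation}

\medskip\noindent\textit{Step 1: the critical book is reached.}
Let $\mathsf w:[0,t_0]\to\R^3$ interpolate linearly between
\[
\mathsf w(0)=0,\qquad \mathsf w(T-3h)=\mathsf w(T-2h)=(\bar y^p_h,\bar y^q_h,-L),\qquad \mathsf w(t_0)=y_h .
\]
Let $E\in\Fc_{t_0}$ be the event that, on $[0,t_0]$:
\begin{itemize}
\item $|P_t-R\,\mathsf w(t)|_\infty\le1$ at all times;
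\item no investor arrives;
\item each $N^i$ has exactly $n^i$ jumps, all in $(T-3h,T-2h)$.
\end{itemize}
By the Cameron--Martin formula and symmetry, the first condition has $\Pb^0$-probability at least
\[
\exp\Big(-\frac{R^2}{2\sigma^2}\int_0^{t_0}|\mathsf w'(t)|^2dt\Big)\,\Pb^0(\Pi_T\le1).
\]
The other two conditions are independent of the first and do not involve $R$. Hence $\Pb^0(E)\ge e^{-C_hR^2}$, where $C_h$ denotes a constant that may depend on $h$.

On $E$, the state just before each order is within $O(1)$ of $R$ times a perturbed state from (d). Thus $G^i_{t-}\ge2\gamma R^2-CR\ge\gamma R^2$, and $\tilde\lambda^i_t=\lambda_\infty$ by \eqref{eq:Gamma}. It follows that
\[
\Lambda^{\tilde\lambda}_{0,t_0}\ge(\lambda_\infty/\lambda_0)^{|n|}e^{-2\lambda_\infty T}\quad\text{on }E .
\]
The Cauchy--Schwarz inequality gives $\E^0[M^\mu_{0,t_0}\one_E]\ge\Pb^0(E)^2/\E^0[1/M^\mu_{0,t_0}]$. Therefore
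\begin{equation}\label{eq:reach}
\Pb^{\mu,\tilde\lambda}(E)\ge e^{-C_hR^2}.
\end{equation}

\medskip\noindent\textit{Step 2: each maker stops after one more order.}
We work on $E$ from now on. For $t>t_0$, put $k_t=N_t-n$ and $\bar\lambda^i_t=\lambda_\infty\one_{\{k^i_{t-}=0\}}$. For any controls $(\mu',\lambda')$, let
\[
J^i(\mu',\lambda')=\E_{t_0}^{\mu',\lambda'}\Big[g^i_T+\xi^i-\int_{t_0}^T\chi(\lambda'^i_t)\,dt\Big].
\]
Let $E'$ be the event that, after $t_0$, at most $\log R$ investors arrive and every price stays within $\log R$ of its value at $t_0$. On $E\cap E'$, as long as $k_{t-}\in\{0,1\}^2$,
\[
G^i_{t-}=R^2\,G^i(n+k_{t-},x^h\oplus k_{t-},0)+O(R\log R).
\]
By (a) and \eqref{eq:Gamma}, we have $\tilde\lambda_t=\bar\lambda_t$ at these times. If $k_t$ leaves $\{0,1\}^2$, it does so by a jump of intensity zero, and both densities vanish. Hence $\Lambda^{\tilde\lambda}_{t_0,T}=\Lambda^{\bar\lambda}_{t_0,T}$ on $E\cap E'$, and the running costs agree wherever this density is positive.

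By \eqref{eq:size} and \eqref{eq:mom}, under any controls the complement of $E'$ has conditional probability $O(R^{-4})$, and the payoff has conditional $L^2$ norm $O(R^2)$. Thus, for every $\mu'$,
\begin{equation}\label{eq:bar}
|J^i(\mu',\tilde\lambda)-J^i(\mu',\bar\lambda)|\le C .
\end{equation}

\medskip\noindent\textit{Step 3: linearization.}
Let $\tau^i$ be the first jump of $N^i$ after $t_0$, or $T$ if there is none. Under the intensities $\bar\lambda$, we have $k:=k_T\in\{0,1\}^2$ and $g^i_T=g^i_k(\hat X,I_T)$, where
\[
\hat X=(S^p_{t_0},S^q_{t_0},P^p_{\tau^p},P^q_{\tau^q},P^*_T).
\]
In the rest of the proof, derivatives of $g^i_k$ are evaluated at $(x^h,0)$. Since $g^i_k$ is a quadratic form,
\begin{equation}\label{eq:taylor}
g^i_T=R^2g^i_k(x^h,0)+R\big[\nabla_xg^i_k\cdot(\hat X-Rx^h)+\partial_Ig^i_k\,I_T\big]+g^i_k(\hat X-Rx^h,I_T).
\end{equation}
By \eqref{eq:mom}, the last term has conditional mean $O(1)$, and $|\xi^i|$ has conditional mean $O(B+\delta_0R)$.

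Let $\mathcal G=\Fc_{t_0}\vee\sigma(N_t:t\le T)$, and write $\bar\E[\,\cdot\,]=\E^0[\Lambda^{\bar\lambda}_{t_0,T}\,\cdot\mid\Fc_{t_0}]$. The density $\Lambda^{\bar\lambda}_{t_0,T}$ is $\mathcal G$-measurable. By independence, the Brownian motions and the investor processes keep their $\Pb^0$-characteristics in the filtration $(\mathcal G\vee\Fc_t)_{t\ge t_0}$. Hence $M=M^{\mu'}_{t_0,T}$, whose coefficients are bounded, satisfies
\begin{equation}\label{eq:M}
\E^0[M\mid\mathcal G]=1,\qquad \E^0[(M-1)^2\mid\mathcal G]\le Ch .
\end{equation}
In particular, the law of the makers' order times does not depend on $\mu'$. Apply Girsanov's theorem in this filtration to the linear term of \eqref{eq:taylor}. The quotes have drift $\mu'$, the imbalance has drift $\psi_t(\mu'_t)$, and the efficient price has none. We obtain
\[
J^i(\mu',\bar\lambda)=A^i+R\,\bar\E[M\Phi^i(\mu')]+O(B+\delta_0R),
\]
where $A^i$ is $\Fc_{t_0}$-measurable and does not depend on $\mu'$, and
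\[
\Phi^i(\mu')=\sum_{m\in\{p,q\}}\partial_{y^m}g^i_k\int_{t_0}^{\tau^m}\mu'^m_t\,dt+\partial_Ig^i_k\int_{t_0}^T\psi_t(\mu'_t)\,dt .
\]

If $k=\mathbf 0$, the sum vanishes and $\partial_Ig^i_k=O(h)$ by (c). Hence $|\Phi^i(\mu')|\le Ch(h+\one_{\{k\ne\mathbf 0\}})$. This bound is $\mathcal G$-measurable and has $\bar\E$-mean $O(h^2)$. By \eqref{eq:M}, replacing $M$ by $1$ changes $\bar\E[M\Phi^i(\mu')]$ by $O(h^{5/2})$. Together with \eqref{eq:bar}, this gives, uniformly in $\mu'$,
\begin{equation}\label{eq:lin}
J^i(\mu',\tilde\lambda)=A^i+R\,\bar\E[\Phi^i(\mu')]+O\big(Rh^{5/2}+B+\delta_0R\big).
\end{equation}
The expectation $\bar\E$ does not depend on the drifts. The error term therefore accounts for every reaction of the opponent to a change of drift.

\medskip\noindent\textit{Step 4: profitable deviations.}
Define $\mu^{(i)}$ from $\mu$ as follows. On $E$, at the times $t\in(t_0,t_0+\eta h]$ with $k_{t-}=\mathbf 0$, replace $\mu^i_t$ by a Borel best response to $\mu^j_t$ for the payoff $f^i$. Change nothing else. This is an admissible deviation of maker $i$, and
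\begin{multline*}
\Phi^i(\mu^{(i)})-\Phi^i(\mu)\\
=\int_{t_0}^{t_0+\eta h}\one_{\{k_t=\mathbf 0\}}\Big[\partial_{y^i}g^i_k\,\big(\mu^{(i),i}_t-\mu^i_t\big)+\partial_Ig^i_k\,\big(\psi_t(\mu^{(i)}_t)-\psi_t(\mu_t)\big)\Big]dt .
\end{multline*}
Under $\bar\E$, given $\Fc_t$ and $k_t=\mathbf 0$, each of the events $k=\ee_p$ and $k=\ee_q$ has probability $\lambda_\infty(T-t)+O(h^2)$. The event $k=(1,1)$ has probability $O(h^2)$. Since $(1-\eta)h\le T-t\le h$, property (c) and equations \eqref{eq:a} and \eqref{eq:b} give, on $\{k_t=\mathbf 0\}$,
\[
\bar\E[\partial_{y^i}g^i_k\mid\Fc_t]=h\big(a_i+O(\eta+h)\big),\qquad
\bar\E[\partial_Ig^i_k\mid\Fc_t]=h\big(b_i+O(\eta+h)\big).
\]
The event $k_t=\mathbf 0$ has probability at least $e^{-2\lambda_\infty h}$. By \eqref{eq:r},
\[
\sum_i\bar\E\big[\Phi^i(\mu^{(i)})-\Phi^i(\mu)\big]\ge\eta h^2\Big(re^{-2\lambda_\infty h}-C\big(\eta+h+\sup_{t_0\le t<T}\|\psi_t-\psi\|_\infty\big)\Big).
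\]
Fix $\eta$ so small that the right-hand side is at least $r\eta h^2/2$ for all small $h$.

\medskip\noindent\textit{Step 5: conclusion.}
By \eqref{eq:lin}, on $E$,
\[
\sum_i\big(J^i(\mu^{(i)},\tilde\lambda)-J^i(\mu,\tilde\lambda)\big)\ge R\Big(\frac{r\eta h^2}{2}-Ch^{5/2}-C\delta_0\Big)-CB .
\]
Fix $h$, and then $\delta_0$, so that the bracket is at least $r\eta h^2/4$. Take $R=C_1B$, with $C_1$ so large that all the conditions on $R$ hold and the right-hand side is at least $1$. The deviations change nothing before $t_0$ or outside $E$. By \eqref{eq:reach} and Lemma \ref{lem:forced},
\begin{align*}
e^{-C_hC_1^2B^2}&\le\sum_i\big(V^i(\xi;\mu^{(i)},\tilde\lambda)-V^i(\xi;\mu,\tilde\lambda)\big)\\
&\le\gap(\xi,\alpha)+CB\sqrt{\gap(\xi,\alpha)} .
\end{align*}
Since $B\ge1$, the theorem follows.
\end{proof}

\begin{remark}[Rebates per executed share]\label{rem:share}
Theorem \ref{thm:lower} remains true if $\rho^i|Q^i_T|$ is added to $\xi^i$, for any fixed $\rho^p,\rho^q\in\R$, with constants that depend on $\rho$. Indeed, this payment is at most $C\nu_T(1+\Pi_T)$ in absolute value, so it only changes the constants in Lemma \ref{lem:forced} and Step 2. In Step 3, the position is linear in $(\hat X,I_T)$. Thus $|Q^i_T|$ equals $R|Q^i(n+k,x^h\oplus k,0)|$ up to a term of conditional mean $O(1)$, and the leading term is absorbed in $A^i$.
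\end{remark}

\section{Exchange's problem: rebates that restore equilibrium}\label{sec:upper}

\subsection{A rebate of linear growth}

The contract $\xi^i=-g^i_T$ trivially admits an equilibrium, but it grows quadratically with prices. To reach linear growth, we remove only the part of the profit that is due to the investors, and we round the prices of the orders. For $\varepsilon\in(0,1]$, let
\[
S^{i,\varepsilon}_t=\int_0^t\varepsilon\lfloor P^i_s/\varepsilon\rfloor\,dN^i_s,\qquad X^\varepsilon=(S^{p,\varepsilon},S^{q,\varepsilon},P).
\]
The next lemma is proved in Appendix \ref{app:exist}.

\begin{lemma}[Rounded books]\label{lem:exist}
The rebate $\xi^i=g^i(N_T,X^\varepsilon_T,0)-g^i_T$ admits a Nash equilibrium. If every $\ell_o$ is affine, so does the rebate $\xi^i=g^i(N_T,X^\varepsilon_T,I_T)-g^i_T$.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
There are finite $B_1,\delta_1>0$ such that the rebate
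\begin{equation}\label{eq:star}
\xi^{\star,i}=g^i(N_T,X^{1}_T,0)-g^i(N_T,X_T,I_T),
\end{equation}
with mesh $\varepsilon=1$, belongs to $\Cc(B_1,\delta_1)$ and admits a Nash equilibrium. If every $\ell_o$ is affine, then for every $\delta>0$ some rebate in $\Cc(\delta,\delta)$ admits a Nash equilibrium.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:exist}, only the sizes need to be checked. Rounding changes $\pi_T$ by at most $\varepsilon$ and $Q^i_T$ by at most $2\varepsilon K^iN^i_T$. By \eqref{eq:size}, it changes the profit by at most $C\varepsilon\nu_T(\Pi_T+\nu_T)$. Taking $\varepsilon$ small proves the second assertion.

Deleting $I_T$ from the rounded book changes the price by $|I_T|/D(N_T)$ and the position by at most $|I_T|$. Since $K^iN^i_T\le D(N_T)$, it changes the profit by at most $C|I_T|(1+\Pi_T+|I_T|)\le C\nu_T(\Pi_T+\nu_T)$. This proves the first assertion.
\end{proof}

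Adding a constant to a rebate preserves its equilibria and its slope. These contracts can therefore meet any reservation utilities at the cost of a larger $B$.

\subsection{Caps and budget constraints}

\begin{corollary}[The cost of a cap]\label{cor:rate}
Under \textbf{\upshape(N)}, there is $C>0$ such that, for all $B\ge1$,
\[
e^{-CB^2}\le\inf_{\xi\in\Cc(B,0)}\ \inf_{\alpha\in\mathcal A}\ \gap(\xi,\alpha)\le Ce^{-B^2/C}.
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For the upper bound, let $\alpha^\star\in\mathrm{NE}(\xi^\star,d)$, and let $\xi^B$ be $\xi^\star$ truncated at $\pm B\nu_T^2$. If $B\ge2B_1$, the two rebates agree unless $\Pi_T>B/(2\delta_1)$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality,
\[
\gap(\xi^B,\alpha^\star)\le2\sum_i\sup_{\alpha}\E^\alpha|\xi^{B,i}-\xi^{\star,i}|\le Ce^{-B^2/C}.
\]
Smaller values of $B$ are covered by increasing $C$.
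\end{proof}

Let $\mathrm{Vol}_T=\sum_o|v_o|N^o_T$ be the volume executed by investors. For a constant $b\ge0$, consider the limited liability and budget constraints
\[
\textbf{(LL)}\quad\xi^p,\xi^q\ge-b,\qquad\qquad\textbf{(BC)}\quad\xi^p+\xi^q\le d\,\mathrm{Vol}_T+b,
\]
both required $\Pb^0$-almost surely. The case $b=0$ is pure redistribution of the fees.

\begin{corollary}[Redistribution of fees]\label{cor:budget}
For every $b\ge0$, each of \textbf{\upshape(LL)} and \textbf{\upshape(BC)} is satisfied by some rebate that admits a Nash equilibrium. Under \textbf{\upshape(N)}, no rebate that satisfies both admits one.
\end{corollary}

\begin{proof}
The two constraints imply $|\xi^i|\le2b+d\max_o|v_o|\,\nu_T$, so Theorem \ref{thm:lower} gives the second assertion.

For the first, we use the team payments of Groves \cite{Groves}. Let $F$ be either $g^p_T\vee g^q_T$ or $g^p_T\wedge g^q_T$. The team criterion $\E^\alpha[F-\int_0^T(\chi(\lambda^p_t)+\chi(\lambda^q_t))dt]$ has a maximizer $\hat\alpha$. This follows from the argument leading to \eqref{eq:verif}, with the Hamiltonian maximized over the actions of both makers. Set
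\[
\xi^i=F-g^i_T-\int_0^T\chi(\hat\lambda^j_t)\,dt+c .
\]
Against $\hat\alpha^j$, maker $i$ receives the team criterion plus $c$, so $\hat\alpha$ is an equilibrium. With the first choice of $F$ and $c=T\max_{[0,\lambda_\infty]}\chi$, both rebates are nonnegative. With the second choice and $c=0$, both are nonpositive.
\end{proof}

\subsection{Interpretations and financial insights}

\paragraph{The set of implementable rebates.}
Under \textbf{(N)}, the set of contracts over which the exchange optimizes in \cite{MX} contains no bounded rebate and no fixed payment per order or per executed share. Every contract in that set, including any optimal one, violates \textbf{(LL)} or \textbf{(BC)} with positive $\Pb^0$-probability, however large $b$ is. The rebate \eqref{eq:star} shows what is sufficient: up to rounding, the exchange takes over the effect of the investors' orders on the makers' profits.

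\paragraph{The market without rebates.}
The efficiency gain reported in \cite{MX} is measured against the market with $d=0$ and $\xi=0$. Its calibration satisfies Proposition \ref{prop:N}, so this continuous-time game has no Nash equilibrium. The comparison needs an approximate equilibrium, or another solution concept, as its benchmark.

\paragraph{The size of the obstruction.}
The books used in our proof are rare, and we have not optimized the constants. By Corollary \ref{cor:rate}, a cap $B$ of order $\sqrt{\log(1/\epsilon)}$ is necessary and sufficient for a Nash gap of at most $\epsilon$, as $\epsilon\to0$. Capped rebates can thus come very close to equilibrium, and a theory of capped rebates in this model should include such a tolerance. We make no claim about randomized strategies or about the clearing rule with $K^0=0$.

\appendix

\section{Proof of Lemma \ref{lem:forced}}\label{app:forced}

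Write $\epsilon=\gap(\xi,\alpha)$.

\medskip\noindent\textit{Step (a): the best response.}
We use the standard representation of a best response by a backward SDE, as in \cite{EP,MX,QZ}. Fix $i$. Let $\hat N^m$, $m\in\{p,q\}\cup\mathcal O$, be the counting processes compensated under $\Pb^0$. For integrands $(Z,U)$ and an action profile $(\mu',\lambda')$, set
\[
H_s(\mu',\lambda')=\sum_{m\in\{p,q\}}\Big(\frac{\mu'^m}{\sigma}Z^m_s+(\lambda'^m-\lambda_0)U^m_s\Big)+\sum_o\vartheta_o(s)(\ell_o(\mu')-1)U^o_s-\chi(\lambda'^i).
\]
Let $\bar H_s$ be its maximum over the action of $i$ when the opponent plays $\alpha^j_s$. A backward SDE with jumps, a Lipschitz generator and square-integrable data has a unique square-integrable solution \cite{TL}. We can therefore solve
\[
Y_t=g^i_T+\xi^i+\int_t^T\bar H_s\,ds-\int_t^T\big(Z^*_sdW_s+Z^p_sdW^p_s+Z^q_sdW^q_s\big)-\sum_m\int_t^TU^m_s\,d\hat N^m_s .
\]
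For any profile $\alpha'=(\mu',\lambda')$ with $\alpha'^j=\alpha^j$, Girsanov's theorem gives
\begin{equation}\label{eq:verif}
Y_t=\E^{\alpha'}_t\Big[g^i_T+\xi^i-\int_t^T\chi(\lambda'^i_s)\,ds+\int_t^T\big(\bar H_s-H_s(\alpha'_s)\big)ds\Big].
\end{equation}
The stochastic integrals are true martingales here, because the densities have moments of all orders. The last integrand is nonnegative, and it vanishes for a measurable maximizer. Hence $Y_0$ is the best-response value, and maker $i$ contributes $\E^\alpha\int_0^T(\bar H_s-H_s(\alpha_s))ds$ to $\epsilon$.

\medskip\noindent\textit{Step (b): the value of an order.}
Let $\Gamma^\circ_t$ be the bracket in the definition of $\Gamma_t$. Note that $\Gamma^\circ_t\ge1$. Between orders, $dg^i_t=Q^i_t\,dP^*_t$, which is a martingale increment under every profile. Orders arrive at a bounded rate. By \eqref{eq:size}, an order at time $s$ changes $g^i$ by at most $C(1+|N_{s-}|)(\Pi_s+\nu_{s-})^2$. By \eqref{eq:mom}, for every profile $\alpha'$,
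\[
\big|\E^{\alpha'}_t[g^i_T]-g^i_t\big|\le C(T-t)(1+|N_t|)(\Pi_t+\nu_t)^2,\qquad
\E^{\alpha'}_t|\xi^i|\le C(B\nu_t^2+\nu_t\Pi_t).
\]
Using a maximizer in \eqref{eq:verif}, we get $|Y_t-g^i_t|\le C\Gamma^\circ_t$. Both sides are c\`adl\`ag, so this holds $\Pb^0$-almost surely for all $t$.

At a jump of $N^i$, the process $Y$ jumps by $U^i_t$, the profit jumps by $G^i_{t-}$, and $\Gamma^\circ_t\le C\Gamma^\circ_{t-}$. Thus, for some constant $C'$,
\[
|U^i_t-G^i_{t-}|\le C'\Gamma^\circ_{t-}
\]
at every such jump. The set where this inequality fails is predictable, and $N^i$ has $\Pb^0$-intensity $\lambda_0>0$. The inequality therefore holds $dt\otimes\Pb^0$-almost everywhere.

Take $C_0=C'+1+\lambda_0+\lambda_\infty$. The derivative of $H_t$ with respect to $\lambda'^i$ is $U^i_t-\lambda'^i+\lambda_0$. Where $|G^i_{t-}|\ge\Gamma_{t-}$, this derivative has the sign of $G^i_{t-}$ and absolute value at least $1$ on all of $[0,\lambda_\infty]$. It follows that $\bar H_t-H_t(\alpha_t)\ge|\lambda^i_t-\tilde\lambda^i_t|$ almost everywhere. Summing over the makers,
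\begin{equation}\label{eq:close}
\E^\alpha[\Upsilon]\le\epsilon,\qquad\text{where }\Upsilon=\sum_i\int_0^T|\lambda^i_t-\tilde\lambda^i_t|\,dt .
\end{equation}

\medskip\noindent\textit{Step (c): change of intensities.}
Let $F$ be $\Fc_T$-measurable with $|F|\le1$. The process $\E^{\mu,\tilde\lambda}_t[F]$ solves the linear backward SDE with generator $H_t(\mu_t,\tilde\lambda_t)+\chi(\tilde\lambda^i_t)$. It is bounded by $1$, so its jump integrands $U^{F,m}$ are bounded by $2$. Taking expectations under $\Pb^\alpha$,
\[
\big|\E^{\mu,\tilde\lambda}[F]-\E^\alpha[F]\big|=\Big|\E^\alpha\sum_{m\in\{p,q\}}\int_0^T(\tilde\lambda^m_t-\lambda^m_t)U^{F,m}_t\,dt\Big|\le2\epsilon .
\]
Dropping the subscripts $0,T$, this means that $\E^0[M^\mu|\Lambda^\lambda-\Lambda^{\tilde\lambda}|]\le2\epsilon$.

Now let $\Psi=g^i_T+\xi^i-\int_0^T\chi(\tilde\lambda^i_t)dt$, whose $L^4(\Pb^0)$ norm is at most $CB$. By the Cauchy--Schwarz and H\"older inequalities,
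\[
\E^0\big[M^{\mu'}|\Lambda^\lambda-\Lambda^{\tilde\lambda}||\Psi|\big]
\le\sqrt{2\epsilon}\ \E^0\Big[\frac{(M^{\mu'})^2}{M^\mu}(\Lambda^\lambda+\Lambda^{\tilde\lambda})\Psi^2\Big]^{1/2}\le CB\sqrt\epsilon .
\]
The running costs of $\lambda^i$ and $\tilde\lambda^i$ differ by at most $C\Upsilon$. Since $\Upsilon$ is bounded, \eqref{eq:close} gives in the same way $\E^0[M^{\mu'}\Lambda^\lambda\Upsilon]\le C\sqrt\epsilon$. These two estimates prove the lemma. \qed

\section{Proof of Lemma \ref{lem:exist}}\label{app:exist}

We treat the affine case. For the other rebate, omit the coordinate $I$ and all sums over $o$ below. The investors then affect neither the remaining state nor the payoffs, so no condition on $\ell_o$ is needed.

The rounded book $\kappa_t=(N_t,S^{p,\varepsilon}_t,S^{q,\varepsilon}_t,I_t)$ takes values in a countable set $\mathcal K$. The profit plus the rebate is $\tilde g^i(P_T,\kappa_T)$, where $\tilde g^i(y,\kappa)$ is affine in $y\in\R^3$. Let $\varpi=(1+|y|+|\kappa|)^2$. Then $|\tilde g^i|+|\nabla_y\tilde g^i|\le C\varpi$, and one more order multiplies $\varpi$ by at most $C$.

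For a function $u$ on $\mathcal S=(0,T)\times\R^3\times\mathcal K$, let $\mathsf D_mu$ be its increment when an order of type $m$ is added to $\kappa$ at the prices $y$. Define
\[
\mathcal H^i(\mu,\lambda;u)=\sum_{m\in\{p,q\}}\big(\mu^m\partial_{y^m}u+\lambda^m\mathsf D_mu\big)+\sum_o\vartheta_o\ell_o(\mu)\mathsf D_ou-\chi(\lambda^i).
\]
Since each $\ell_o$ is affine, $\mathcal H^i$ is the sum of a function of $\alpha^i$ and a linear function of $\alpha^j$. Its maximizers in $\alpha^i$ are characterized by
\begin{equation}\label{eq:br}
\lambda^i=0\vee(\lambda_0+\mathsf D_iu)\wedge\lambda_\infty,\qquad
\mu^i\mathsf z^i=\mu_\infty|\mathsf z^i|,\qquad
\mathsf z^i:=\partial_{y^i}u+\sum_o\vartheta_o\,\partial_{\mu^i}\ell_o\,\mathsf D_ou .
\end{equation}
Let $\mathcal M$ be the set of measurable maps from $\mathcal S$ to action profiles, identified almost everywhere. With the weak$^*$ topology of $L^\infty(\mathcal S)$, it is convex, compact and metrizable.

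\medskip\noindent\textit{Step (a): best-response values.}
Let $\mathsf P_t$ be the heat semigroup with generator $\frac{\sigma^2}2\Delta_y$. For $\alpha\in\mathcal M$, consider
\begin{equation}\label{eq:mild}
u(t)=\tilde g^i+\int_t^T\mathsf P_{s-t}\Big[\max_{\beta^i}\mathcal H^i(\beta^i,\alpha^j;u)(s)\Big]ds .
\end{equation}
If $|f|\le\varpi$, then $|\mathsf P_tf|+\sqrt t\,|\nabla_y\mathsf P_tf|\le C\varpi$ for $t\le T$. Equip the functions that are continuous together with their $y$-gradient with the norm
\[
\sup_{\mathcal S}\ e^{-A(T-t)}\big(|u|+|\nabla_yu|\big)/\varpi .
\]
In this norm, the right-hand side of \eqref{eq:mild} is Lipschitz in $u$ with constant at most $C\int_0^\infty e^{-As}(1+s^{-1/2})ds$. For large $A$ it is a contraction. There is thus a unique solution $u^{i,\alpha}$, and $|u^{i,\alpha}|+|\nabla_yu^{i,\alpha}|\le C\varpi$ uniformly in $\alpha$. Formula \eqref{eq:mild} extends it continuously to $t\in[0,T]$.

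For each $\kappa$, this function solves a heat equation whose source is locally bounded, uniformly in $\alpha$. The interior parabolic estimates \cite{LSU} bound it in $W^{1,2}_{m,\mathrm{loc}}$ for every finite $m$. By Sobolev embedding, the functions $u^{i,\alpha}$ and $\nabla_yu^{i,\alpha}$ are equicontinuous on compact subsets of $(0,T)\times\R^3$.

\medskip\noindent\textit{Step (b): continuity.}
Let $\alpha_n\to\alpha$ in $\mathcal M$. Since $\mathcal K$ is countable, every subsequence has a further subsequence along which $u^{i,\alpha_n}$ and its gradient converge locally uniformly for each $\kappa$, say to $u$ and $\nabla_yu$. The source in \eqref{eq:mild} is a Lipschitz function of $(\nabla_yu,\mathsf Du)$ plus a term bilinear in $\alpha^j$ and $(\nabla_yu,\mathsf Du)$. After division by $\varpi$, it therefore converges weakly$^*$ to the source associated with $(\alpha,u)$. The heat kernel multiplied by $\varpi$ is integrable, so we can pass to the limit in \eqref{eq:mild}. By uniqueness, $u=u^{i,\alpha}$. Hence the whole sequence converges, together with its gradients.

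\medskip\noindent\textit{Step (c): a fixed point.}
Let $\mathrm{BR}(\alpha)\subset\mathcal M$ be the set of profiles that satisfy \eqref{eq:br} almost everywhere with $u=u^{i,\alpha}$, for both makers. It is nonempty and convex. By Step (b), $\mathsf D_iu^{i,\alpha}$ and $\mathsf z^i$ converge pointwise and locally boundedly along convergent sequences of $\alpha$. The conditions \eqref{eq:br} are linear in $(\mu^i,\lambda^i)$, so they pass to weak$^*$ limits. Thus $\mathrm{BR}$ has a closed graph.

A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point \cite{Gl}. Let $\alpha^\star\in\mathrm{BR}(\alpha^\star)$ and choose a Borel version. Then $\alpha^\star(t,P_t,\kappa_{t-})$ is a profile in $\mathcal A$.

\medskip\noindent\textit{Step (d): verification.}
Let maker $i$ use any admissible control $\beta^i=(\mu^i,\lambda^i)$ against $\alpha^{\star,j}$, and write $u=u^{i,\alpha^\star}$. Under the controlled probability, $P$ has a bounded drift and a constant nondegenerate volatility. The It\^o--Krylov formula for $W^{1,2}_{m,\mathrm{loc}}$ functions \cite[Section 2.10]{Kr} therefore applies between orders, and $(t,P_t)$ spends no time in Lebesgue-null sets. The process
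\[
u(t,P_t,\kappa_t)-\int_0^t\chi(\lambda^i_s)\,ds
\]
has drift $\mathcal H^i(\beta^i_t,\alpha^{\star,j};u)-\max_{\beta}\mathcal H^i(\beta,\alpha^{\star,j};u)\le0$. This drift is zero when $\beta^i=\alpha^{\star,i}$. The bound $|u|\le C\varpi$ and \eqref{eq:mom} allow us to remove a localization by dominated convergence. Hence $V^i(\xi;\beta^i,\alpha^{\star,j})\le u(0,0,0)=V^i(\xi;\alpha^\star)$ for both makers, and $\alpha^\star$ is a Nash equilibrium. \qed

\end{document}
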